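\documentclass{article}
\usepackage{amsmath,bm,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\bm{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}
\title{On the value of collusion in many-person banking games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \textit{banking game}, modeled on \textit{baccara banque}, each of $n$ Players with equal stakes produces a signal, and Banker sees the signals and makes one move against all of them. We study what shared randomization is worth to the Players when $n$ is large. We assume positive signal probabilities, unique optimal strategies in the game without signals, and a rank condition. Against correlated Players, Banker's gain from seeing the signals is $o(n^{-1/2})$ if and only if an explicit matrix is symmetric and positive semidefinite. If that matrix also has the largest possible rank, the gain has exact order $n^{-m/2}$, where $m$ is the order at which a certain rational map first fails to be a gradient, and it is exponentially small if the map is a gradient. Every $m$ occurs in games where independent Players must concede order $n^{-1/2}$. If there are more signals than pure strategies, the signal distributions are linearly independent, the payoffs are generic, and the game without signals has no saddle point, then the lower and upper values differ by exact order $n^{-1/2}$. In that case the independent cooperative equilibrium does not exist for large $n$.
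\end{abstract}

\section{Introduction}\label{intro}

At \textit{baccara banque} one Banker faces two Players. He sees whether each of them has drawn a card, and which card, and then makes a single decision that counts against both. The game with one Player was solved by Kemeny and Snell (1957). Foster (1964) and Downton and Lockwood (1976) treated the two Players as a coalition. Ethier and Lee (2015) observed that it matters whether the coalition may share its randomization. If it may, the minimax theorem supplies a solution, the \textit{correlated cooperative equilibrium}. If it may not, the lower and upper values can differ, and then the \textit{independent cooperative equilibrium} does not exist. They computed both values for a simplified model. With equal stakes these are about $-0.00867999$ and $-0.00867739$.

That computation suggests two general questions. How much can Players who never communicate during play gain by correlating their strategies, and is the failure of the minimax theorem typical? We address both for large tables, beginning with the rules.

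There are finite sets $U$ of pure strategies, $S$ of signals ($|S|\ge2$), and $A$ of Banker moves. Players $1,\ldots,n$ simultaneously choose $u_1,\ldots,u_n\in U$. Given these choices, independent signals $s_1,\ldots,s_n$ are generated, with $s_i=s$ having probability $P(s,u_i)$. Banker sees the signals, chooses $a\in A$, and pays $g_a(s_i,u_i)$ to Player~$i$. The coalition's payoff is the average of these $n$ amounts. We write $\overline v_n$ for the most it can guarantee with an arbitrary distribution on $U^n$, and $\underline v_n$ for the most it can guarantee with a product distribution. As in Proposition~1 of Ethier and Lee (2015), $\overline v_n$ is also the upper value of the game with independent Players.

In baccara, $U$ consists of standing and drawing on 5. There are 12 signals (a third-card value, stand, or natural), and $a$ is the set of totals on which Banker will draw. The case $n=2$ is Ethier and Lee's model with equal stakes.

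If Banker ignores the signals, he is playing a matrix game against each Player. We call it the \textit{blind game} and denote its value by $v$. Then $\underline v_n\le\overline v_n\le v$. We call $v-\underline v_n$ and $v-\overline v_n$ Banker's \textit{surplus} against independent and correlated Players. Both are $O(n^{-1/2})$, the size of the chance fluctuations in the signals. Since the Players commit themselves before any signal appears, one might expect correlation to affect only the constant.

In fact it can change the order. Under the regularity assumptions of Section~\ref{payoff}, we attach to the game a rational map $y$, a matrix $Q$, and an index $m\in\{1,2,\ldots,\infty\}$ that records how nearly $y$ is a gradient. Theorem~\ref{main} shows that the surplus against correlated Players is $o(n^{-1/2})$ exactly when $Q$ is symmetric and positive semidefinite. If $Q$ also has the largest possible rank, the surplus has exact order $n^{-m/2}$, or is exponentially small when $m=\infty$. Every $m$ occurs in games whose surplus against independent Players has order $n^{-1/2}$. With two signals, $m$ is always infinite, and there is an open set of games in which correlation takes the surplus from order $n^{-1/2}$ to exponentially small.

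For an illustration, let each Player secretly pick one of $k$ symbols and display a garbled copy, the garbling matrix being positive and invertible. Banker names a symbol, pays 1 to each Player who displays it, and collects $\beta$ from each Player who picked it. At $\beta=1$, independent Players lose order $n^{-1/2}$. Correlated Players lose exponentially little if the garbling is a reversible Markov chain with positive eigenvalues, and order $n^{-1/2}$ otherwise. If the garbling treats $k\ge3$ symbols alike and favors the true one, and $\beta$ is close but not equal to 1, the surplus against correlated Players has exact order $n^{-2}$.

Theorem~\ref{gap} concerns games that, like baccara, have more signals than pure strategies and linearly independent signal distributions. For generic payoffs, unless the blind game has a saddle point, $\overline v_n-\underline v_n$ has exact order $n^{-1/2}$. Correlation then saves the Players a fraction of the surplus that stays away from both 0 and 1. Baccara itself has a blind saddle point, and we show that its two cooperative equilibria coincide for all large $n$.

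We close with related work. Zero-sum games between an independent team and one opponent were studied by von Stengel and Koller (1997), and Basilico et al.\ (2017) bounded the cost of independence for arbitrary payoffs. Without signals a banking game is a zero-sum polymatrix game (Cai et al.\ 2016), and correlation is worthless. Rudov, Sandomirskiy, and Yariv (2026) proved that a regular Nash equilibrium with three or more randomizing agents is not an extreme correlated equilibrium. That is close in spirit to Theorem~\ref{gap}, but it does not measure the gain. Che, Li, and Luo (2026) studied a statistical game in which the adversary randomizes on the scale $n^{-1/2}$.

Our Players look for a prior under which certain posterior means vanish. This resembles the characterization of conjugate priors by linear posterior means (Diaconis and Ylvisaker 1979). The idea of turning such a condition into an approximate differential equation for a transform comes from the stability theory of that characterization; see Dytso, Fauss, and Poor (2020). The gradient condition is formally the integrability condition of demand theory (Samuelson 1950). Our strategies are built by the saddlepoint method (Daniels 1954), so that their generating functions are quasi-powers in the sense of Hwang (1998).

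\section{Evaluation of the payoffs}\label{payoff}

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$ for all large $n$. The vectors $\xi$, $z$, $t$, and $\one=(1,\ldots,1)$ are rows, while $p$, $x$, $y$, and gradients are columns. Exponentials of vectors are taken coordinatewise.

Let $N_a$ be the $S\times U$ matrix with entries $P(s,u)g_a(s,u)$. The blind game has payoffs $G(u,a):=\sum_sN_a(s,u)$, which we extend bilinearly. We call the banking game \textit{regular} if
\begin{enumerate}
\item[(R1)] all entries of $P$ are positive;
\item[(R2)] the blind game has unique optimal strategies $p^*$ and $q^*$, with supports $U^*$ and $A^*$;
\item[(R3)] the $S\times U^*$ submatrix $P_*$ of $P$ has rank $r:=\min(|S|,|U^*|)$.
\end{enumerate}
We use the following results of Bohnenblust, Karlin, and Shapley (1950). Condition (R2) holds for an open dense set of matrices $G$. It implies that $U^*$ and $A^*$ have the same size $d$, and that
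\begin{equation}\label{strict}
G(u,q^*)<v\quad(u\notin U^*),\qquad G(p^*,a)>v\quad(a\notin A^*).
\end{equation}
For the rest of this section the game is regular. Vectors indexed by $U^*$ are extended by zeros when necessary.

Put $g_*:=\sum_aq^*_ag_a$ and $B_a:=N_a-\sum_bq^*_bN_b$. For $\xi\in\mathbb C^S$, consider the equations
\begin{equation}\label{x}
\xi B_ax=0\quad(a\in A^*),\qquad \xi Px=1
\end{equation}
in the unknown $x\in\mathbb C^{U^*}$. They say that $x$ makes Banker indifferent when signal $s$ is given weight $\xi_s$. One equation is redundant because $\sum_aq_a^*B_a=0$, so the system is square. It is nonsingular at $\xi=\one$, since a nonzero real solution $x$ of the homogeneous system would make $p^*+\varepsilon x$ optimal for small $\varepsilon$. Thus \eqref{x} defines a rational function $x(\xi)$, analytic near $\one$, with $x(\one)=p^*$. We define
\begin{equation}\label{Q}
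y(\xi):=Px(\xi),\quad J(\xi):=\Big(\frac{\partial y_s}{\partial\xi_{s'}}\Big)_{s,s'},\quad Q:=J(\one)+P\diag(p^*)P^\T,
\end{equation}
as well as $y^*:=y(\one)$ and the differential form $\omega:=\sum_sy_s\,\dd\xi_s$. The \textit{index} of the game is
$$
m:=1+(\text{order of vanishing of }J-J^\T\text{ at }\xi=\one).
$$
Equivalently, $\dd\omega$ vanishes to order $m-1$. So $m=1$ means that $Q$ is not symmetric, and $m=\infty$ means that $y$ is a gradient near $\one$. By Cramer's rule the entries of $J-J^\T$ have numerators of degree at most $2d-2$. Hence $m\le2d-1$ or $m=\infty$, and $m$ can be found by a finite calculation.

From \eqref{x} we have
\begin{equation}\label{hom}
y(\lambda\xi)=\lambda^{-1}y(\xi),\qquad \xi y(\xi)=1.
\end{equation}
It follows that the rows and columns of $Q$ sum to zero. Its columns lie in the range of $P_*$, so its rank is at most $r-1$. It also follows that substituting $\lambda\xi$ for $\xi$ only adds $\dd\lambda/\lambda$ to $\omega$. Therefore $m$ may be computed on any affine hyperplane that contains $\one$ but not $0$.

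We will also need
$$
\Gamma:=\diag(y^*)-P\diag(p^*)P^\T.
$$
For real $t$ we have $t\Gamma t^\T=\sum_up^*_u\sigma_u^2(t)$, where $\sigma_u^2(t)$ is the variance of $t_s$ under $P(\cdot,u)$. By (R1) this is positive unless $t$ is constant.

Now let the Players use a distribution $\mu$ on $U^n$. Let $K_u$ be the number of Players who choose $u$, let $L_s$ be the number who produce $s$, and put $\Psi(z):=E\prod_uz_u^{K_u}$. For $\bm s\in S^n$ define
$$
\nu_a(\bm s):=E\Big[\sum_{i=1}^n(g_a-g_*)(s_i,u_i);\ (s_1,\ldots,s_n)=\bm s\Big].
$$
Against Banker's best response the coalition receives $v-D(\mu)/n$, where
\begin{equation}\label{D}
D(\mu):=\sum_{u}[v-G(u,q^*)]\,EK_u+\sum_{\bm s}\max_{a\in A}[-\nu_a(\bm s)].
\end{equation}
Thus $n(v-\overline v_n)$ is the minimum of $D$, and $n(v-\underline v_n)$ is its minimum over product distributions. Since $\sum_aq^*_a\nu_a=0$, \eqref{strict} gives
\begin{equation}\label{Dlower}
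\sum_{u\notin U^*}EK_u+\sum_{a\in A^*}\|\nu_a\|_1\le CD(\mu).
\end{equation}
Conditional independence of the signals gives
\begin{equation}\label{gf}
\sum_{\bm s}\nu_a(\bm s)\,\xi_{s_1}\cdots\xi_{s_n}
=E\sum_i(\xi B_a)_{u_i}\prod_{j\ne i}(\xi P)_{u_j}
=\xi B_a\nabla\Psi(\xi P).
\end{equation}

\begin{lemma}\label{ode}
For all $\xi$ in a fixed neighborhood of $\one$ with $|\xi_s|=1$ for every $s$, and for all $n$ and $\mu$,
$$
|\nabla\Psi(\xi P)-n\Psi(\xi P)x(\xi)|\le CD(\mu).
$$
In particular, $|EK-np^*|\le CD(\mu)$.
\end{lemma}

\begin{proof}
The coordinates of $\xi P$ have modulus at most 1, so $|\partial_u\Psi(\xi P)|\le EK_u$. For $u\notin U^*$ this is $O(D)$ by \eqref{Dlower}. Let $X$ consist of the remaining coordinates of $\nabla\Psi(\xi P)$. By \eqref{Dlower} and \eqref{gf}, $\xi B_aX=O(D)$ for $a\in A^*$. By Euler's identity, $\xi PX=n\Psi(\xi P)+O(D)$. The system \eqref{x} has a bounded inverse near $\one$, and the first claim follows. The second is the case $\xi=\one$.
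\end{proof}

If the Players independently use mixed strategies $p_1,\ldots,p_n$, then $\nu_a(\bm s)$ is the probability of $\bm s$ times
\begin{equation}\label{h}
\sum_ih_{p_i}(s_i,a),\qquad\text{where}\quad h_p(s,a):=\frac{(B_ap)_s}{(Pp)_s}.
\end{equation}
When every $p_i$ equals $p^*$, the summands are independent and bounded, with mean $G(p^*,a)-v\ge0$. Hence $D\le C\sqrt n$, and
\begin{equation}\label{easy}
0\le v-\overline v_n\le v-\underline v_n\le Cn^{-1/2}.
\end{equation}

\section{Correlated cooperative equilibrium}\label{corr}

\begin{theorem}\label{main}
Consider a regular banking game with matrix $Q$ and index $m$.
\begin{enumerate}
\item[(a)] If $Q$ is symmetric and positive semidefinite, then $v-\overline v_n=o(n^{-1/2})$. Otherwise $v-\overline v_n\asymp n^{-1/2}$.
\item[(b)] If $m<\infty$, then $v-\overline v_n\ge cn^{-m/2}$ for all large $n$.
\item[(c)] Suppose $Q$ is symmetric and positive semidefinite of rank $r-1$. Then $v-\overline v_n\asymp n^{-m/2}$ if $m<\infty$, and $v-\overline v_n=O(e^{-cn})$ if $m=\infty$.
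\end{enumerate}
\end{theorem}

We prove the lower bounds first. Lemma~\ref{ode} is an approximate differential equation for the characteristic function of the signal counts. That function is single-valued, and it must reflect the noise in the signals. These two facts give the two obstructions.

\begin{proof}[Proof of (b) and of the second assertion of (a)]
Let $\mu$ be optimal, so that $D=n(v-\overline v_n)$. For real $t$ put
$$
\Phi(t):=Ee^{it(L-ny^*)}=e^{-inty^*}\Psi(e^{it}P).
$$
By Lemma~\ref{ode}, near $t=0$ we have $\dd\Phi=n\Phi\,\widetilde\omega+O(D)$, where
$$
\widetilde\omega:=i\sum_s[e^{it_s}y_s(e^{it})-y^*_s]\,\dd t_s.
$$
The coefficients of $\widetilde\omega$ vanish at 0, and their linear part is $-(Q+\Gamma)t^\T$. Let $\gamma$ be a fixed piecewise smooth path from 0 to a point $t$. The integral of $n|\widetilde\omega|$ along $\gamma/\sqrt n$ is bounded, so variation of constants yields
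\begin{equation}\label{path}
\Phi(t/\sqrt n)=\exp\Big(n\int_{\gamma/\sqrt n}\widetilde\omega\Big)+O(D/\sqrt n).
\end{equation}

Suppose $m<\infty$. Write $\widetilde\omega=\sum_{j\ge1}\omega_j$, where $\omega_j$ has homogeneous coefficients of degree $j$. The form $\dd\widetilde\omega$ is the pullback of $\dd\omega$ under $t\mapsto e^{it}$, so it vanishes to order exactly $m-1$. Thus $\omega_1,\ldots,\omega_{m-1}$ are exact and $\omega_m$ is not. Choose a loop $\gamma$ based at 0 with $\kappa:=\int_\gamma\omega_m\ne0$, and rescale it so that $|\kappa|<1$. Since $\Phi(0)=1$, \eqref{path} becomes
$$
1=\exp\big(n^{(1-m)/2}[\kappa+O(n^{-1/2})]\big)+O(D/\sqrt n).
$$
Hence $D\ge cn^{1-m/2}$, which is (b).

Now suppose that $D=o(\sqrt n)$ along a subsequence. By (b), $m\ge2$, so $Q$ is symmetric. Fix a real vector $t$ and $\lambda>0$. Applying \eqref{path} to a segment gives
$$
\Phi(\lambda t/\sqrt n)\to\exp[-\lambda^2t(Q+\Gamma)t^\T/2].
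$$
On the other hand, $EK/n\to p^*$ by Lemma~\ref{ode}. Conditioning on $K$, we obtain
\begin{align*}
|\Phi(\lambda t/\sqrt n)|&\le E\exp\Big(-\frac{\lambda^2}{2n}\sum_uK_u\sigma_u^2(t)\Big)+o(1)\\
&\le1-\lambda^2t\Gamma t^\T/2+C\lambda^4+o(1).
\end{align*}
Let $n\to\infty$ and then $\lambda\to0$ to get $tQt^\T\ge0$. So if $Q$ is not symmetric and positive semidefinite, there is no such subsequence, and \eqref{easy} gives $v-\overline v_n\asymp n^{-1/2}$.
\end{proof}

For the upper bounds we prescribe the generating function of the Players' strategy. A \textit{potential} is a function $\varphi$, analytic near $\one\in\mathbb C^{U^*}$ and real at real points, such that
$$
\varphi(\one)=0,\qquad\nabla\varphi(\one)=p^*,\qquad\varphi(\lambda z)=\varphi(z)+\log\lambda,
$$
and such that $H:=\nabla^2\varphi(\one)+\diag(p^*)$ is positive definite modulo constant vectors. Here $H$ is the Hessian of $w\mapsto\varphi(e^w)$ at 0, and homogeneity already implies that it annihilates the constants. In general $e^{n\varphi}$ is not a probability generating function, but it is very close to one.

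\begin{lemma}\label{realize}
Let $\varphi$ be a potential and $\eta>0$. For all large $n$ there is a random vector $K\in\mathbb Z^{U^*}$ with $\sum_uK_u=n$ and $|K/n-p^*|\le\eta$ whose generating function satisfies
$$
\Psi=e^{n\varphi}+O(e^{-cn}),\qquad\nabla\Psi=ne^{n\varphi}\nabla\varphi+O(e^{-cn}),
$$
uniformly in a complex neighborhood of $\one$ that does not depend on $n$.
\end{lemma}

The proof is in the Appendix. The next lemma evaluates the resulting strategy.

\begin{lemma}\label{estimate}
Let $\varphi$ be a potential, and suppose that, for some $M\ge0$ and integer $j\ge1$,
$$
|\nabla\varphi(\xi P_*)-x(\xi)|\le M|\xi-\one|^j
$$
in a complex neighborhood of $\one$. Then $v-\overline v_n\le C_0Mn^{-j/2}+O(e^{-cn})$, where $C_0$ depends only on the game, on $j$, and on an upper bound for the norm of $P_*HP_*^\T$.
\end{lemma}

\begin{proof}
Take $K$ from Lemma~\ref{realize} with $\eta$ small, so that $K\ge0$. Assign strategies to seats uniformly at random subject to these counts. The first sum in \eqref{D} vanishes. For $a\notin A^*$, \eqref{strict} shows that $\sum_i(g_a-g_*)(s_i,u_i)$ has conditional mean at least $cn$ given the strategies. By Hoeffding's inequality, the negative part of $\nu_a$ has mass $O(e^{-cn})$. It remains to bound $\|\nu_a\|_1$ for $a\in A^*$.

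Write the polynomial \eqref{gf} as $F(\xi)=\sum_LF_L\xi^L$. By exchangeability, $\nu_a(\bm s)$ depends only on the signal counts, so $\|\nu_a\|_1=\sum_L|F_L|$. Let $k:=|S|-1$ and put $\xi=e^w$, where the last coordinate of $w$ is fixed at 0 and the others form $\sigma+it\in\mathbb C^k$. The function
$$
\psi(w):=\varphi(e^wP_*)-wy^*
$$
vanishes at 0 together with its gradient. Its Hessian there is the $k\times k$ principal submatrix of $P_*HP_*^\T+\Gamma$. So for some small $\rho>0$,
$$
\re\psi(w)\le c_1|\sigma|^2-c_2|t|^2\qquad(|w|\le2\rho),
$$
where $c_1$ and $c_2$ depend only on $\Gamma$ and the bound for $P_*HP_*^\T$.

Let every coordinate of $\sigma$ be $\pm n^{-1/2}$. For $|t|\le\rho$, Lemma~\ref{realize} and the identity $\xi B_ax(\xi)=0$ give
$$
|F(e^w)e^{-nwy^*}|\le CMn|w|^je^{-c_2n|t|^2}+O(e^{-cn}).
$$
For the other $t\in[-\pi,\pi]^k$, (R1) implies that every coordinate of $e^wP$ has modulus at most $1-c$ when $n$ is large. The left side is then $O(e^{-cn})$.

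Given $L$, choose the signs in $\sigma$ to be those of $L-ny^*$. Cauchy's formula gives
$$
|F_L|\le\big[CMn^{1-(j+k)/2}+O(e^{-cn})\big]\exp\Big(-n^{-1/2}\sum_{s=1}^k|L_s-ny^*_s|\Big).
$$
The exponentials sum to $O(n^{k/2})$. Hence $\|\nu_a\|_1\le CMn^{1-j/2}+O(e^{-cn})$, with $C$ depending only on the stated quantities.
\end{proof}

\begin{proof}[Proof of (c) and of the first assertion of (a)]
Let $Q$ be symmetric and positive semidefinite, so that $m\ge2$. Error terms of order $m$ or $m+1$ below are zero if $m=\infty$. On the hyperplane $\xi y^*=1$ define
$$
f(\xi):=\int_0^1(\xi-\one)\,y(\one+\tau(\xi-\one))\,\dd\tau,
$$
and extend $f$ by $f(\lambda\xi)=f(\xi)+\log\lambda$. By the homotopy formula in Poincar\'e's lemma, $\dd f-\omega=O(|\xi-\one|^m)$ on the hyperplane. Since $\nabla f$ and $y$ both satisfy \eqref{hom},
\begin{equation}\label{f}
\nabla f(\xi)=y(\xi)+O(|\xi-\one|^m).
\end{equation}

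Let $W$ be the row space of $P_*$, which contains $\one$. Choose a linear map $R:W\to\mathbb R^S$ with $R(z)P_*=z$ and $R(\one)=\one$. Write $z=z'+\zeta$ with $z'\in W$ and $\zeta\in W^\perp$. For $0\le\varepsilon\le1$ and $\Lambda>0$ put
\begin{equation}\label{phi}
\varphi(z):=f(R(z'))+\zeta\,x(R(z'))+\frac{\varepsilon|z'-(z'p^*)\one|^2+\Lambda|\zeta|^2}{(z'p^*)^2},
\end{equation}
and continue analytically to complex $z$. This function has the value, gradient, and homogeneity required of a potential. We claim that, when $\varepsilon=0$,
\begin{equation}\label{residual}
\nabla\varphi(\xi P_*)=x(\xi)+O(|\xi-\one|^m).
\end{equation}

If $r=|S|$, then $\varphi(\xi P_*)=f(\xi)$. So $P_*\nabla\varphi(\xi P_*)=\nabla f(\xi)$, while $\zeta\nabla\varphi(\xi P_*)=\zeta x(\xi)$ for all $\zeta\in W^\perp$. Together with \eqref{f}, these equations give \eqref{residual}. If $r=d$, then $W^\perp=0$. The vector $\xi-R(\xi P_*)$ is $O(|\xi-\one|)$ and annihilates every value of $y$. Integrating \eqref{f} in its direction gives $\varphi(\xi P_*)=f(\xi)+O(|\xi-\one|^{m+1})$. We may differentiate this relation between analytic functions, and \eqref{residual} follows because $P_*$ is injective.

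Since $m\ge2$, differentiating \eqref{residual} shows that $P_*HP_*^\T=Q$ when $\varepsilon=0$. Therefore the quadratic form $H$ is positive semidefinite on $W$. It is positive definite on $W$ modulo constants if $Q$ has rank $r-1$, or if $\varepsilon>0$. The last term of \eqref{phi} contributes $2\Lambda|\zeta|^2$ to this form. So in either case $\varphi$ is a potential once $\Lambda$ is large. Neither $\nabla\varphi(\xi P_*)$ nor $P_*HP_*^\T$ depends on $\Lambda$.

If $Q$ has rank $r-1$, take $\varepsilon=0$. Lemma~\ref{estimate} applies with $j=m$ when $m<\infty$, and with $M=0$ when $m=\infty$. With (b), this proves (c).

For arbitrary rank, take $\varepsilon>0$. Lemma~\ref{estimate} applies with $j=1$ and $M=C\varepsilon$, and $C_0$ does not depend on $\varepsilon$. Thus $\limsup_n\sqrt n\,(v-\overline v_n)\le C\varepsilon$, and we let $\varepsilon\to0$.
\end{proof}

\begin{remark}
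If $|S|=2$, the hyperplane on which we compute $\dd\omega$ is a line, so $m=\infty$. For a regular game with $d\ge2$, the surplus against correlated Players is then exponentially small if $Q_{11}>0$ and of order $n^{-1/2}$ if $Q_{11}<0$.
\end{remark}

\begin{remark}
We do not determine the exact order when $Q$ is symmetric and positive semidefinite of rank less than $r-1$. In that case arithmetic can intervene. Take $U=S=A=\{-1,1\}$, $P(u,u)=3/4$, and $g_a(s,u)=au$, for which $Q=0$. The surplus is zero for even $n$, because the Players can arrange that $\sum_iu_i=0$. It is positive for odd $n$, because $P^{\otimes n}$ is invertible and so $\nu_1\ne0$.
\end{remark}

\section{Independent cooperative equilibrium}\label{ice}

Call a mixed strategy $p$ on $U^*$ \textit{silent} if $h_p(s,a)$, defined in \eqref{h}, is independent of $s$ for each $a\in A^*$. The signal of a silent Player does not help Banker choose within $A^*$.

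\begin{proposition}\label{indep}
In a regular banking game, $v-\underline v_n=O(1/n)$ if $p^*$ is a convex combination of silent strategies. Otherwise $v-\underline v_n\asymp n^{-1/2}$.
\end{proposition}

\begin{proof}
In the first case, assign the silent strategies to the Players in the required proportions, up to rounding. The sum in \eqref{h} is then bounded for $a\in A^*$. For $a\notin A^*$ it is negative with exponentially small probability. So $D=O(1)$.

Conversely, suppose product strategies have $D=o(\sqrt n)$ along a subsequence. We may assume that the empirical distribution of $p_1,\ldots,p_n$ converges to some $\lambda$. By Lemma~\ref{ode}, $\lambda$ has mean $p^*$. If the variance of $h_p(\cdot,a)$ under $Pp$ had positive $\lambda$-integral for some $a\in A^*$, the central limit theorem would give $\|\nu_a\|_1\ge c\sqrt n$, contrary to \eqref{Dlower}. So $\lambda$ is carried by the compact set of silent strategies, and $p^*$ lies in its convex hull. The result now follows from \eqref{easy}.
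\end{proof}

When both surpluses have order $n^{-1/2}$, these results leave open whether the two values agree. The next theorem settles this for generic games with more signals than pure strategies.

\begin{theorem}\label{gap}
Let $|S|>|U|$, and let $P$ have positive entries and linearly independent columns. For all payoff arrays $g$ outside a closed set of Lebesgue measure zero, the game is regular and the following holds. If the blind game has no saddle point in pure strategies, then
$$
\overline v_n-\underline v_n\asymp n^{-1/2}\qquad\text{and}\qquad v-\overline v_n\asymp n^{-1/2}.
$$
In particular, the independent cooperative equilibrium then exists for at most finitely many $n$.
\end{theorem}

\begin{proof}
\textit{Step 1: The exceptional set.} For distinct $a,b\in A$ and a mixed strategy $p$ on $U$, put $\delta_p(s):=h_p(s,a)-h_p(s,b)$. Call $p$ \textit{neutral} for $(a,b)$ if $\sum_sP(s,u)\delta_p(s)$ is the same for all $u$ in the support of $p$. We require (R2) and, for all distinct $a,b$:
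\begin{enumerate}
\item[(G1)] $\delta_p$ is nonconstant for every $p$;
\item[(G2)] $\delta_p-\delta_{p'}$ is nonconstant whenever $p\ne p'$ are both neutral;
\item[(G3)] if $a,b\in A^*$, then $p^*$ is not neutral and $(N_a-N_b)p^*$ is not in the range of $P$.
\end{enumerate}
Each requirement fails on a semialgebraic set, so it suffices to show that these sets have empty interior. For (R2) this was recalled in Section~\ref{payoff}.

As $g$ varies, $N_a-N_b$ ranges over all $S\times U$ matrices. For fixed $p$, failure of (G1) imposes $|S|-1$ independent linear conditions on this matrix. But $p$ has only $|U|-1$ degrees of freedom.

For fixed $p\ne p'$, the pair $(\delta_p,\delta_{p'})$ is a surjective linear function of $N_a-N_b$. Let the supports have sizes $j+1$ and $j'+1$. Neutrality of $p$ and constancy of $\delta_p-\delta_{p'}$ impose $j+|S|-1$ independent conditions. This exceeds the $j+j'$ degrees of freedom of $(p,p')$, which disposes of (G2).

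For (G3), add to $N_a$ a matrix with zero column sums. This preserves $G$ and $p^*$, and it turns $(N_a-N_b)p^*$ into an arbitrary vector with sum zero. Each way of violating (G3) confines that vector to a proper subspace.

Assume these requirements from now on, and let $d\ge2$. Suppose $J(\one)$ were symmetric, and let $\eta P=0$. Then $J(\one)\eta^\T=(\eta J(\one))^\T=0$, so $x$ has derivative zero at $\one$ in the direction $\eta$. Differentiating \eqref{x} gives $\eta B_ap^*=0$ for all $a\in A^*$ and all such $\eta$, contrary to (G3). Thus $v-\overline v_n\asymp n^{-1/2}$ by Theorem~\ref{main}. By \eqref{easy}, it remains to derive a contradiction from the assumption that
\begin{equation}\label{nogap}
\overline v_n-\underline v_n=o(n^{-1/2})\quad\text{along a subsequence.}
\end{equation}

\textit{Step 2: A Gaussian limit.} Let $p_1,\ldots,p_n$ be optimal independent strategies. Define random vectors indexed by $A^*$ by
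$$
T_{n,a}:=n^{-1/2}\sum_i[g_a(s_i,u_i)-v],\qquad Y_n:=E[T_n\mid s_1,\ldots,s_n].
$$
Lemma~\ref{ode} and \eqref{easy} give $\sum_ip_i=np^*+O(\sqrt n)$, so $ET_n$ is bounded. Passing to a further subsequence, we may assume that $ET_n$ converges and that the empirical distribution of the $p_i$ converges to some $\lambda$, which has mean $p^*$.

The normalized sums used below have independent, uniformly bounded summands. By (R1), their covariances are continuous functions of the strategies involved. So the central limit theorem applies, with convergence of moments. In particular, $(T_n,Y_n)$ converges to a Gaussian vector $(T,Y)$, in which $T-Y$ is centered and independent of $Y$.

By \eqref{strict} and Hoeffding's inequality, each move outside $A^*$ costs Banker more than each move in $A^*$, except with exponentially small probability. This remains true under both modifications of the strategy made below, so we may confine Banker to $A^*$. Thus $\sqrt n\,(\underline v_n-v)\to E\min Y$, where $\min Y$ is the smallest coordinate.

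By (G1), every $Y_a-Y_b$ with $a\ne b$ has positive variance. So the minimizing index $\iota(Y)$ is almost surely unique; ties in other vectors are broken by a fixed order. Call $a$ \textit{live} if $\iota(Y)=a$ with positive probability. A nondegenerate Gaussian variable takes both signs, so there are at least two live moves. Fix two of them, $a$ and $b$.

\textit{Step 3: Reweighting.} We show that $\lambda$-almost every $p$ is neutral for $(a,b)$. Put $\psi(p,u):=\sum_sP(s,u)\delta_p(s)$ and
$$
Z_n:=n^{-1/2}\sum_i[\psi(p_i,u_i)-E\psi(p_i,u_i)].
$$
Then $(T_n,Y_n,Z_n)$ has a Gaussian limit $(T,Y,Z)$, and
\begin{equation}\label{cov}
\Cov(Y_a-Y_b,Z)=\int\Var_{u\sim p}[\psi(p,u)]\,\lambda(\dd p).
\end{equation}

Let $f$ be continuous with $|f|\le1$, and put $f_n:=f(Z_n)-Ef(Z_n)$. For $0<\varepsilon<1/2$, multiplying the product distribution by $1+\varepsilon f_n$ gives a correlated strategy. Its payoff against a best response is
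$$
v+n^{-1/2}[E\min(Y_n+\varepsilon Y_n')+o(1)],
$$
where $Y'_n:=E[f_nT_n\mid s_1,\ldots,s_n]$. If $\Delta_n$ is the distance between the two smallest coordinates of $Y_n$, then
\begin{align*}
E\min(Y_n+\varepsilon Y'_n)\ge{}&E\min Y_n+\varepsilon E[f_nT_{n,\iota(Y_n)}]\\
&-2\varepsilon E\big[\|Y'_n\|_\infty;\ \Delta_n\le2\varepsilon\|Y'_n\|_\infty\big].
\end{align*}
The vectors $Y'_n$ are bounded in $L^2$, and $\Delta_n$ converges in law to a positive variable. So the $\limsup_n$ of the last expectation tends to 0 with $\varepsilon$. By \eqref{nogap}, $\Cov(f(Z),T_{\iota(Y)})\le0$. The same holds for $-f$, and therefore $E[T_{\iota(Y)}\mid Z]$ is the constant $E\min Y$.

Let $\alpha:=\Cov(Y,Z)$ and $\gamma:=\Cov(T,Z)$. Weighting by $e^{\tau Z}/Ee^{\tau Z}$ shifts $(T,Y)$ by $\tau(\gamma,\alpha)$. Since $T-Y$ is centered and independent of $Y$, we get
$$
EY_{\iota(Y+\tau\alpha)}+\tau E\gamma_{\iota(Y+\tau\alpha)}=E\min Y\qquad\text{for all real }\tau.
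$$
Let $A_0$ be the set of indices minimizing $\alpha$, and let $\iota_0$ minimize $Y$ over $A_0$. As $\tau\to\infty$, the probability that $\iota(Y+\tau\alpha)\ne\iota_0$ is $O(e^{-c\tau^2})$. Hence
$$
EY_{\iota_0}+\tau E\gamma_{\iota_0}+o(1)=E\min Y.
$$
This forces $E\gamma_{\iota_0}=0$ and $EY_{\iota_0}=E\min Y$, so every live move belongs to $A_0$. In particular $\alpha_a=\alpha_b$. Thus \eqref{cov} vanishes, as we wanted.

\textit{Step 4: Exchanging seats.} By Step 3 and (G3), $\lambda$ is not a point mass. By (G2), $\delta_p-\delta_{p'}$ is then nonconstant on a set of positive $\lambda\times\lambda$ measure. Pair off the Players, leaving at most one over, so that the empirical distribution of the pairs of strategies converges to $\lambda\times\lambda$. Such pairings exist because a uniformly random pairing has this property in probability.

Let the two members of each pair secretly toss a fair coin to decide whether to exchange strategies. For Banker this is equivalent to seeing only the unordered pair of signals from each pair of Players. So this correlated strategy guarantees $v+n^{-1/2}[E\min\widehat Y_n+o(1)]$, where $\widehat Y_n$ is the conditional expectation of $Y_n$ given the unordered pairs.

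By the central limit theorem over pairs, $(Y_n,\widehat Y_n)$ has a Gaussian limit $(Y,\widehat Y)$, in which $Y-\widehat Y$ is centered and independent of $\widehat Y$. Suppose a pair with strategies $p,p'$ shows the signals $\{s,s'\}$. Both orders have positive probability, and their contributions to $\sqrt n\,(Y_{n,a}-Y_{n,b})$ differ by
$$
(\delta_p-\delta_{p'})(s)-(\delta_p-\delta_{p'})(s').
$$
It follows that $Y_a-Y_b$ has positive conditional variance given $\widehat Y$.

Now $E\min\widehat Y=EY_{\iota(\widehat Y)}\ge E\min Y$, with equality only if $\iota(\widehat Y)=\iota(Y)$ almost surely. In that case $\iota(\widehat Y)=a$ would have positive probability and would imply $Y_a\le Y_b$ almost surely. This is impossible, because $Y_a-Y_b$ is conditionally a nondegenerate Gaussian variable. So $E\min\widehat Y>E\min Y$, contradicting \eqref{nogap}.
\end{proof}

\section{Particular games}\label{examples}

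We begin with the game of symbols from Section~\ref{intro}. Here $U=S=A=\{1,\ldots,k\}$ with $k\ge2$, the matrix $P$ is positive and invertible, and
$$
g_a(s,u)=1_{\{s=a\}}-\beta\,1_{\{u=a\}}.
$$

\begin{proposition}\label{symbols}
In each of the following cases, $v-\underline v_n\asymp n^{-1/2}$.
\begin{enumerate}
\item[(a)] Let $\beta=1$. If $P$ is reversible and has positive eigenvalues, then $v-\overline v_n=O(e^{-cn})$. Otherwise $v-\overline v_n\asymp n^{-1/2}$.
\item[(b)] Let $k\ge3$ and $P(s,u)=\rho1_{\{s=u\}}+(1-\rho)/k$, where $0<\rho<1$. If $\rho<\beta<1/\rho$ and $\beta\ne1$, then $v-\overline v_n\asymp n^{-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The blind game has value 0. Optimality means $Pp\ge p$ for a Player and $qP\le q$ for Banker. So $p^*$ is the stationary distribution, $q^*$ is uniform, and the game is regular. The quantity $h_p(s,a)$ is $1_{\{s=a\}}$ minus the posterior probability of $u=a$. It is nonnegative at $s=a$, and negative at $s\ne a$ if $p_a>0$. So no strategy is silent, and Proposition~\ref{indep} applies.

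The first equations in \eqref{x} read $\xi_a(Px)_a=(\xi P)_ax_a$. Put $\Delta:=\diag(p^*)$. Differentiating at $\one$ and multiplying by $P$ gives
$$
(I-P)J(\one)=P\Delta(I-P^\T).
$$
If $J(\one)$ is symmetric, then so is $P\Delta(I-P^\T)^2$. Expanding, we find that the skew-symmetric matrix $F:=P\Delta-\Delta P^\T$ satisfies $F=PFP^\T$. Iterating and using $P^j\to p^*\one$ gives $F=0$, which is reversibility. So $m=1$ unless $P$ is reversible.

If $P$ is reversible, then $x(\xi)=\Delta\xi^\T/(\xi P\Delta\xi^\T)$. Hence $y=\frac12\nabla\log(\xi P\Delta\xi^\T)$ and $m=\infty$. Moreover,
$$
Q=(P+P^2)\Delta-2p^*(p^*)^\T.
$$
The eigenvalues of $\Delta^{-1/2}Q\Delta^{-1/2}$ are 0 and the numbers $\lambda+\lambda^2$, where $\lambda$ runs over the eigenvalues of $P$ other than 1. These satisfy $0<|\lambda|<1$, so Theorem~\ref{main} gives (a).

(b) The blind payoff matrix is $(\rho-\beta)I$ plus a constant. So the game is regular, and $p^*$ and $q^*$ are uniform. For a silent $p$, the posterior probability of $u=a$ given $s=a$ would exceed that given any other signal by $1/\beta$. Since $k\ge3$, this forces $Pp$, and hence $p$, to be uniform. But then the excess is $\rho\ne1/\beta$. So no strategy is silent.

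On the hyperplane $\xi=\one+\eta$, $\sum_a\eta_a=0$, put
$$
\lambda:=\frac{\rho(1-\beta)}{\beta-\rho},\quad\theta:=\frac{\beta(1-\rho)}{1-\beta},\quad\kappa:=\frac{1+\theta}{\lambda}=\frac{(1-\beta\rho)(\beta-\rho)}{\rho(1-\beta)^2}>0.
$$
Let $\tau_a:=1/(1-\lambda\eta_a)$, and let $\bar\tau$ be the average of the $\tau_a$. Substitution in \eqref{x} shows that
$$
y_a=\frac{(1+\theta)\tau_a-\theta\bar\tau}{k[\bar\tau+\kappa(\bar\tau-1)]},\qquad\text{whence}\qquad
\omega=\frac{\kappa\,\dd\sum_a\log\tau_a}{k[\bar\tau+\kappa(\bar\tau-1)]}.
$$
In terms of the power sums $\pi_j:=\sum_a\eta_a^j$,
$$
k\bar\tau=k+\lambda^2\pi_2+\lambda^3\pi_3+\cdots,\qquad\sum_a\log\tau_a=\frac{\lambda^2\pi_2}{2}+\frac{\lambda^3\pi_3}{3}+\cdots.
$$
So the leading term of $\dd\omega$ is a nonzero multiple of $\dd\pi_2\wedge\dd\pi_3$. Its coefficients are cubic, and they do not all vanish when $k\ge3$. Thus $m=4$. The linear part of $\omega$ gives $\eta J(\one)\eta^\T=\kappa\lambda^2|\eta|^2/k$. Hence $Q$ is positive semidefinite of rank $k-1$, and Theorem~\ref{main}(c) applies.
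\end{proof}

\begin{remark}
Take $k=2$, $\beta=1$, and $P(u,u)=3/4$. Regularity, the inequality $Q_{11}>0$, and the absence of silent strategies all survive small changes in $P$ and $g$. This gives the open set of games mentioned in Section~\ref{intro}.

In this game a good strategy can be written down. The Players share one number $\theta$, with density proportional to $\cos^n\theta$ on $|\theta|\le\arctan(1/\sqrt2)$. Each then picks symbol 1 with probability $\frac12+\tan\theta/\sqrt2$. The curve
$$
\gamma(\theta):=\tfrac12(1,1)^\T\cos\theta+\tfrac1{\sqrt2}(1,-1)^\T\sin\theta
$$
satisfies $2\sqrt2\,B_1\gamma=P\gamma'$. So $\nu_1$ is a multiple of the integral of the derivative of $(P\gamma)^{\otimes n}$. Only the endpoints contribute, and the surplus is $O(n^{-1/2}(2/3)^{n/2})$.
\end{remark}

Proposition~\ref{symbols} supplies the indices $1$, $4$, and $\infty$. The remaining ones occur as well.

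\begin{proposition}\label{all}
For every integer $m\ge2$ there is a regular banking game with $|U|=|S|=|A|=m+3$ in which $v-\overline v_n\asymp n^{-m/2}$ and $v-\underline v_n\asymp n^{-1/2}$.
\end{proposition}

\begin{proof}
Let $d:=m+3$, and let $P$ be positive and invertible. We use linear coordinates $z_0,\alpha,\beta_0,\ldots,\beta_m$ for $z\in\mathbb R^d$. Here $z_0$ is the average of the entries of $z$, and the others are $\varepsilon$ times a fixed basis of the linear forms that vanish at $\one$. With $\mathcal E$ denoting the Euler vector field, define the linear vector fields
\begin{gather*}
X_0:=z_0\partial_{\beta_0}-\mathcal E,\qquad X_j:=z_0\partial_{\beta_j}-\alpha\,\partial_{\beta_{j-1}}\quad(1\le j\le m),\\
X_{m+1}:=z_0\partial_\alpha-\sum_{j=1}^{m-1}j\beta_j\partial_{\beta_{j-1}},\qquad X_{m+2}:=-\sum_{j=0}^{m+1}X_j.
\end{gather*}
Write $X_a(z)=zM_a$, and choose the payoffs so that $N_a=PM_a$.

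The columns of $G$ are the vectors $X_a(\one)$. They sum to zero and span the kernel of the linear form $z_0+\beta_0$. For small $\varepsilon$, the coefficients of this form make up a positive probability vector $p^*$. Hence $v=0$, the unique optimal strategies are $p^*$ and the uniform distribution, and $B_a=N_a$.

In the variable $z=\xi P$, the form $\omega$ is determined by $\omega(X_a)=0$ and $\omega(\mathcal E)=1$. On the hyperplane $z_0=1$ this gives
$$
\omega=\dd\Big(\sum_{j=0}^m\beta_j\alpha^j\Big)-m\beta_m\alpha^{m-1}\dd\alpha,\qquad\dd\omega=-m\alpha^{m-1}\,\dd\beta_m\wedge\dd\alpha.
$$
So the index is $m$. The matrix $P^{-1}Q(P^{-1})^\T$ is symmetric and annihilates the constants. As $\varepsilon\to0$, $\omega$ tends to $\dd\log z_0$ together with its derivatives, and this matrix tends to $I/d-\one^\T\one/d^2$. Thus Theorem~\ref{main}(c) applies for small $\varepsilon$.

A silent strategy is an eigenvector of $M_1$. Since $M_1^2=0$, it lies in the kernel of $M_1$. But $zM_1p^*=-\alpha$ is not identically zero. So $p^*$ is not a combination of silent strategies, and Proposition~\ref{indep} completes the proof.
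\end{proof}

Finally we return to baccara, which falls outside the conclusion of Theorem~\ref{gap} because its blind game has a saddle point. Recall that a card has value 0 with probability $4/13$ and each other value with probability $1/13$, and that totals are taken modulo 10. So the two-card totals $0,1,\ldots,9$ have weights $25,16,\ldots,16$. A Player draws on 0--4, stands on 6 and 7, and chooses on 5. The higher final total wins one unit. If a Player or Banker has a natural (a two-card total of 8 or 9), their contest is settled without regard to strategy.

\begin{proposition}\label{baccara}
Consider baccara banque with $n$ Players and equal stakes, in which cards are dealt with replacement and the Players ignore one another's cards. For all large $n$, $\underline v_n=\overline v_n$, and this value is attained when every Player draws on 5. It tends to 0 exponentially fast.
\end{proposition}

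\begin{proof}
For a measure $w$ on a Player's final totals, let $e_w(j)$ be its mass below $j$ minus its mass above $j$. Banker's gain from drawing rather than standing on $j$ is proportional to
$$
\Delta_w(j):=\sum_{l=0}^9e_w(l)-10e_w(j),
$$
which is nonincreasing in $j$. For a Player who draws on 5 and has no natural, the final total has weights $w'+w''$. Here
$$
w'=(180,153,153,153,153,153,105,105,105,105)
$$
comes from drawing, and $w''$, with mass 208 at each of 6 and 7, comes from standing. We find
$$
\Delta_{w'}(5)=-2325,\quad\Delta_{w'}(6)=-4905,\quad\Delta_{w''}(5)=2496,\quad\Delta_{w''}(6)=416.
$$
So Banker's unique blind best response is $a^*$, drawing on 0--5. The roles are then symmetric. Hence drawing on 5, which we denote by $u^*$, is the unique best response to $a^*$, and $v=0$.

Let Banker use a best response to the profile $(u^*,\ldots,u^*)$, that is, minimize $\sum_ig_a(s_i,u^*)$. If a Player actually stands on 5, the mean of his summand is evaluated with the measure $\frac{89}{105}w'+\frac{48}{32}w''$. For this measure too, $\Delta(5)>0>\Delta(6)$. By Hoeffding's inequality, Banker therefore chooses $a^*$ with probability $1-O(e^{-cn})$, uniformly over all pure profiles. If $j$ Players stand on 5, the coalition's total payoff is $-c'j+O(ne^{-cn})$ for a constant $c'>0$. For large $n$ this is greatest at $j=0$, so we have a saddle point.
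\end{proof}

\section{Summary}

We have studied regular banking games with $n$ Players who bet equal amounts and do not see one another's signals. Banker's surplus against correlated Players is governed by the solution of the linear system \eqref{x}. The surplus is $o(n^{-1/2})$ exactly when the matrix $Q$ is symmetric and positive semidefinite. If $Q$ also has rank $r-1$, the surplus has order $n^{-m/2}$, or is exponentially small when $m=\infty$. Each of these rates occurs in a game where independent Players concede order $n^{-1/2}$.

With more signals than pure strategies, linearly independent signal distributions, generic payoffs, and no blind saddle point, the lower and upper values differ by order $n^{-1/2}$. The independent cooperative equilibrium then does not exist at large tables. At baccara it does. We have not treated unequal stakes, the Nash equilibrium, or the exact order when $Q$ is positive semidefinite of deficient rank.

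\section*{Appendix. Proof of Lemma~\ref{realize}}

If $d=1$, take $K=n$. Otherwise let $k:=d-1$, and let $b$ consist of the first $k$ coordinates of $p^*$. We construct the first $k$ coordinates of $K$, since the last is determined by their sum. We may decrease $\eta$ as needed.

The function $\ell(w):=\varphi(e^{w},1)-w\cdot b$, $w\in\mathbb C^k$, vanishes at 0 together with its gradient, and its Hessian there is positive definite. Choose $\delta\in(0,1)$ so that, for $\sigma,\theta\in[-2\delta,2\delta]^k$, $\ell$ is analytic at $\sigma+i\theta$, its Hessian at $\sigma$ is positive definite, and
\begin{equation}\label{decay}
\re\ell(\sigma+i\theta)\le\ell(\sigma)-c_1|\theta|^2,\qquad0\le\ell(\sigma)\le c_2|\sigma|^2.
\end{equation}
Let $\chi$ be smooth and even, with values in $[0,1]$, equal to 1 on $[-\delta,\delta]^k$ and to 0 outside $[-2\delta,2\delta]^k$. For $K\in\mathbb Z^k$ write $\beta:=K/n-b$, and define the real numbers
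\begin{align*}
\mu_K&:=(2\pi)^{-k}\int\chi(\theta)\,e^{n[\ell(i\theta)-i\beta\cdot\theta]}\,\dd\theta,\\
I_K(\sigma)&:=(2\pi)^{-k}\int_{[-\delta,\delta]^k}e^{n[\ell(\sigma+i\theta)-\beta\cdot(\sigma+i\theta)]}\,\dd\theta.
\end{align*}
By \eqref{decay}, $\mu_K-I_K(0)=O(e^{-c_1\delta^2n})$. By Cauchy's theorem, $I_K(0)-I_K(\sigma)$ is an integral over the points $\tau\sigma+i\theta$ with $0\le\tau\le1$ and $\theta$ on the boundary of the cube. So if $\beta\cdot\sigma\ge0$, then
\begin{equation}\label{shift}
|\mu_K-I_K(\sigma)|\le C\exp[n(c_2|\sigma|^2-c_1\delta^2)].
\end{equation}

First let $|\beta|\le\eta$. Choose $\sigma$ with $\nabla\ell(\sigma)=\beta$. Then $|\sigma|\le C\eta$, and $\beta\cdot\sigma\ge0$ by convexity. Substituting $\theta/\sqrt n$ for $\theta$ and using \eqref{decay} for domination, we obtain, uniformly in such $K$,
$$
I_K(\sigma)=\frac{(1+o(1))\,e^{n[\ell(\sigma)-\beta\cdot\sigma]}}{(2\pi n)^{k/2}\,[\det\nabla^2\ell(\sigma)]^{1/2}}\ge cn^{-k/2}e^{-C\eta^2n}.
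$$
If $\eta$ is small relative to $\delta$, this dominates the error in \eqref{shift}. Hence $\mu_K>0$ for large $n$.

Next let $|\beta|>\eta$. Take $\sigma=\varepsilon\beta/|\beta|$ with a small fixed $\varepsilon>0$. Then $|I_K(\sigma)|\le e^{n(c_2\varepsilon^2-\varepsilon\eta)}$, so \eqref{shift} gives $|\mu_K|\le Ce^{-cn}$. Integration by parts gives $|\mu_K|\le C[n/(1+|K|)]^{2k+2}$. Taking the geometric mean of these two bounds shows that
$$
\sum_{K:\,|\beta|>\eta}|\mu_K|=O(e^{-cn}).
$$

By Fourier inversion, $\sum_K\mu_Ke^{i\theta\cdot(K-nb)}=e^{n\ell(i\theta)}$ on $[-\delta,\delta]^k$. In particular the $\mu_K$ sum to 1. Discard those with $|\beta|>\eta$ and renormalize. This defines the distribution of $K$. The analytic function
$$
F(w):=Ee^{w\cdot(K-nb)}-e^{n\ell(w)},\qquad|w|\le\delta,
$$
is $O(e^{Cn})$ everywhere and $O(e^{-cn})$ at purely imaginary $w$.

For a real vector $\theta$ with $|\theta|\le\delta/2$ and a real unit vector $\sigma_0$, consider $\zeta\mapsto F(i\theta+\zeta\sigma_0)$ on the half-disc $|\zeta|\le\delta/2$, $\re\zeta\ge0$. The logarithm of its modulus is subharmonic. So it is at most $n[-ch+C(1-h)]+O(1)$, where $h$ is the harmonic measure of the diameter as seen from $\zeta$. Since $h\to1$ as $\zeta\to0$, we conclude that $F=O(e^{-cn})$ in a fixed complex neighborhood of 0.

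Finally, with $w_j:=\log(z_j/z_d)$, homogeneity gives
$$
\Psi(z)-e^{n\varphi(z)}=z_d^n\,e^{nw\cdot b}F(w).
$$
This is $O(e^{-cn})$ in a sufficiently small neighborhood of $\one$. Cauchy's estimates give the same bound for the gradient in a smaller one.\qed

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Basilico, N., Celli, A., De Nittis, G., and Gatti, N. (2017). Team-maxmin equilibrium: efficiency bounds and algorithms. \textit{Proceedings of AAAI 2017}. arXiv:1611.06134.
\item Bohnenblust, H. F., Karlin, S., and Shapley, L. S. (1950). Solutions of discrete, two-person games. In \textit{Contributions to the Theory of Games, Vol.~I}, Princeton University Press, 51--72.
\item Cai, Y., Candogan, O., Daskalakis, C., and Papadimitriou, C. (2016). Zero-sum polymatrix games: a generalization of minmax. \textit{Math. Oper. Res.} \textbf{41}, 648--655.
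\item Che, Y.-K., Li, L., and Luo, T. (2026). Learning against Nature: minimax regret and the price of robustness. arXiv:2602.15246.
\item Daniels, H. E. (1954). Saddlepoint approximations in statistics. \textit{Ann. Math. Statist.} \textbf{25}, 631--650.
\item Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. \textit{Ann. Statist.} \textbf{7}, 269--281.
\item Downton, F. and Lockwood, C. (1976). Computer studies of baccarat, II: Baccarat-banque. \textit{J. Roy. Statist. Soc. Ser. A} \textbf{139}, 356--364.
\item Dytso, A., Fauss, M., and Poor, H. V. (2020). The vector Poisson channel: on the linearity of the conditional mean estimator. arXiv:2003.08967.
\item Ethier, S. N. and Lee, J. (2015). On the three-person game \textit{baccara banque}. \textit{Games} \textbf{6}, 57--78. arXiv:1410.7052.
\item Foster, F. G. (1964). Contribution to the discussion of M. G. Kendall and J. D. Murchland, Statistical aspects of the legality of gambling. \textit{J. Roy. Statist. Soc. Ser. A} \textbf{127}.
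\item Hwang, H.-K. (1998). On convergence rates in the central limit theorems for combinatorial structures. \textit{European J. Combin.} \textbf{19}, 329--343.
\item Kemeny, J. G. and Snell, J. L. (1957). Game-theoretic solution of baccarat. \textit{Amer. Math. Monthly} \textbf{64}, 465--469.
\item Rudov, K., Sandomirskiy, F., and Yariv, L. (2026). Extreme equilibria: the benefits of correlation. arXiv:2604.27258.
\item Samuelson, P. A. (1950). The problem of integrability in utility theory. \textit{Economica} \textbf{17}, 355--385.
\item von Stengel, B. and Koller, D. (1997). Team-maxmin equilibria. \textit{Games Econom. Behav.} \textbf{21}, 309--321.
\end{list}
\end{small}

\end{document}
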